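\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb R} \def\E{\mathbb E} \def\dbS{\mathbb S}
\def\cA{\mathcal A} \def\cF{\mathcal F} \def\cL{\mathcal L}
\def\cR{\mathcal R} \def\cS{\mathcal S}
\def\sG{\mathscr G} \def\sM{\mathscr M} \def\sT{\mathscr T}
\def\sV{\mathscr V} \def\sX{\mathscr X} \def\sZ{\mathscr Z}
\def\hP{\widehat P} \def\hR{\widehat{\mathcal R}} \def\hPhi{\widehat\Phi}
\def\les{\leqslant} \def\ges{\geqslant} \def\deq{\triangleq}
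\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf Partial Turnpikes and Steady Profiles in Stochastic Linear--Quadratic Optimal Control without Stabilizability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study, for each initial state, the long-horizon behavior of finite-dimensional stochastic linear--quadratic problems with constant coefficients, state- and control-dependent noise, a positive definite running cost and a free endpoint. No stabilizability is assumed. From every nonzero initial state, the optimal cost either is asymptotic to $cT^\alpha$ with $\alpha\ges0$ rational, or has a positive exponential growth rate. When $\alpha>0$, the normalized second moments of the optimal pair converge weakly, in the variable $s=t/T$, to a profile consisting of a possible atom at $s=0$ and a curve of steady moment matrices. This curve is a finite combination of the functions $(1-s)^\gamma\log^k(1-s)$. The integral turnpike property, with a horizon-independent reference process of bounded average energy, holds exactly when the cost is $O(T)$ and the profile at that scale is constant. Equivalently, the averaged cost converges to the finite value of a static problem. The initial states with this property form a subspace determined by algebraic Riccati equations, and the convergence there has a polynomial rate. Examples show that every positive rational $\alpha$ occurs, that the integral turnpike property does not imply the exponential one, and that it can fail at an equilibrium.

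\medskip
\noindent{\bf Key words.}
Stochastic optimal control, linear--quadratic, partial turnpike property, Riccati equation, scaling limit, static optimization.

\medskip
\noindent{\bf MSC codes.} 49N10, 93E20, 93E15, 14P10.

\section{Introduction}

An optimal control problem has a turnpike if its solutions on long horizons spend most of their time near one motion that does not depend on the horizon. The name comes from mathematical economics \cite{DSS}. The property allows a long dynamic problem to be replaced by a static one, and it has been established for many classes of systems; see \cite{PZ} and the survey \cite{TZ}.

\medskip

For stochastic linear--quadratic (LQ, for short) problems, turnpike theorems were obtained by Sun--Wang--Yong \cite{SWY}, Sun--Yong \cite{SY}, Jian--Jin--Song--Yong \cite{JJSY} and Bayraktar--Jian \cite{BJ}, among others. These works assume mean-square stabilizability and give exponential estimates at every initial state. Even without noise, a turnpike common to all initial states requires an assumption of this kind \cite{GL}.

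\medskip

Sun--Yuan \cite{SYuan} asked what remains when the assumption is dropped: at which initial states is there a turnpike, and which one is it? They answered this for deterministic linear systems with smooth strongly convex costs. The initial states admitting a constant turnpike form an affine subspace, which is read off from the Kalman decomposition and does not depend on the cost. On this subspace the optimal state obeys an exponential estimate, and the averaged cost converges at the rate $O(1/T)$. For stochastic systems, Sun--Yuan--Zuo \cite{SYZ} recently characterized the initial states from which the optimal LQ cost stays bounded as $T\to\infty$. Their result does not describe the optimal pairs when the cost is unbounded, as it is for every turnpike with positive average cost.

\medskip

With multiplicative noise, the stabilizable and non-stabilizable parts of a system cannot be separated. Steering one coordinate may inject noise into another, where it stays and is paid for until the final time. The price of using the control then depends on the remaining time, however long that time is. We show that this can bend the turnpike into a curve of steady states, and we determine exactly when a turnpike survives.

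\medskip

The problem is formulated as follows. Let $(W_1,\dots,W_d)$ be a standard Brownian motion with its augmented natural filtration. Consider
\begin{equation}\label{state}
dX=(AX+Bu)\,dt+\sum_{j=1}^d(C_jX+D_ju)\,dW_j,\qquad X(0)=x\in\R^n,
\end{equation}
where the coefficients are constant matrices. An \emph{admissible pair from $x$} is a solution $z=(X,u)$ in which the $\R^m$-valued control $u$ is progressively measurable and square-integrable on bounded time intervals. The cost is
$$
\|z\|_T^2\deq\E\int_0^T\langle Qz(t),z(t)\rangle\,dt .
$$
Our only assumption, in force throughout the paper, is the following.

\medskip
\noindent{\bf(A)} The symmetric matrix $Q\in\R^{(n+m)\times(n+m)}$ is positive definite.

\medskip
\noindent{\bf Problem (SLQ)$_T$.} Given $x\in\R^n$, minimize $\|z\|_T^2$ over the admissible pairs from $x$.

\medskip

We write $z_T=(X_T,u_T)$ for the unique optimal pair and $V_T(x)$ for its cost. This formulation includes \emph{affine problems}, in which constant vectors are added to the drift and the diffusions, and the stage cost is any strongly convex quadratic polynomial. To see this, adjoin a state coordinate identically equal to $1$ and add a large constant to the stage cost. The optimal pairs do not change.

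We say that the \emph{integral turnpike property} holds at $x$ if there is a progressively measurable process $z^*$, independent of $T$, such that
\begin{equation}\label{ITP}
\|z^*\|_T^2=O(T),\qquad \lim_{T\to\infty}\frac1T\,\|z_T-z^*\|_T^2=0 .
\end{equation}
This covers both the constant pairs of \cite{SYuan} and the random turnpikes of \cite{SY,JJSY}. The process $z^*$ is not required to solve \eqref{state}.

\medskip

The main results are as follows.
\begin{enumerate}[(i)]
\item In Section \ref{sec:growth} we determine the growth of the value function at every $x\ne0$ (Theorem \ref{thm:growth}). Either $V_T(x)\sim cT^\alpha$ with $c>0$ and a rational $\alpha\ges0$, or $T^{-1}\log V_T(x)$ converges to a positive limit. The subspace of \cite{SYZ} is the case $\alpha=0$.

\item In Section \ref{sec:profile} we find the scaling limit of the optimal pairs when $\alpha>0$ (Theorem \ref{thm:profile}). Apart from an initial layer, their normalized second moments follow a curve of steady moment matrices, given by finitely many powers and logarithms of $1-t/T$. We also attach a static problem, with value $V^*(x)$, to each $x$.

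\item In Section \ref{sec:turnpike} we characterize the initial states at which \eqref{ITP} holds (Theorem \ref{thm:turnpike}). They are exactly those with
$$
\lim_{T\to\infty}V_T(x)/T=V^*(x)<\infty .
$$
They form a subspace, membership in it is decided by a finite algebraic test, and \eqref{ITP} always improves to a polynomial rate. In contrast with \cite{SYuan}, the set of such states can depend on the cost, and the rate can be an arbitrarily small power of $1/T$ (Examples \ref{ex:rational} and \ref{ex:bent}).
\end{enumerate}

Drift on the scale of the horizon is known in deterministic problems with degenerate costs and endpoint constraints \cite{Trelat,FLT}. Here it occurs with a positive definite cost and a free endpoint. The best exponential rate of a whole system was studied, in discrete time, in \cite{JNW}, whereas (i) concerns each initial state. We do not treat nonquadratic costs, and we do not determine the initial states with the stronger exponential turnpike property.

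\section{Preliminaries}

Let $\dbS^n$ be the space of symmetric $n\times n$ matrices, with its usual order and the inner product $\langle M,N\rangle={\rm tr}(MN)$. We write $P[y]\deq\langle Py,y\rangle$. The letters $K>0$ and $\delta\in(0,1)$ denote constants that do not depend on the time variables and may change from line to line. The notation $Y\asymp Z$ means that $K^{-1}Z(t)\les Y(t)\les KZ(t)$ for large $t$.

For $z=(x,u)$, put $G_0z\deq Ax+Bu$ and $G_jz\deq C_jx+D_ju$. Define $\cL:\dbS^n\to\dbS^{n+m}$ by
$$
(\cL P)[z]\deq2\langle Px,G_0z\rangle+\sum_{j=1}^dP[G_jz],
$$
and let $\cL^*$ be its adjoint. By It\^o's formula, every admissible pair satisfies
\begin{equation}\label{moment}
\frac d{dt}\E[XX^\top]=\cL^*\E[zz^\top]\quad\text{a.e.}
\end{equation}
For $P\ges0$, the \emph{Riccati map} is defined by
$$
\cR(P)[x]\deq\min_u\,(Q+\cL P)[(x,u)] .
$$
The control block of $Q+\cL P$ is bounded below by that of $Q$. Hence $\cR$ and the minimizing feedback are rational in $P$, and they and their derivatives grow at most polynomially on $\{P\ges0\}$. Since $\cR$ is concave and $\cR(0)>0$,
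\begin{equation}\label{scale}
\cR(\theta P)>\theta\cR(P)\quad(0\les\theta<1),\qquad \cR(\theta P)<\theta\cR(P)\quad(\theta>1).
\end{equation}
Directly from its definition, $\cR$ is also \emph{quasimonotone}:
\begin{equation}\label{qm}
P\les P',\quad Py=P'y\quad\Longrightarrow\quad\cR(P)[y]\les\cR(P')[y].
\end{equation}
We use the comparison theorem for a $C^1$ quasimonotone map $\cF$ on the positive definite cone \cite{Volkmann}: if $\dot Y\les\cF(Y)$, $\dot Z\ges\cF(Z)$ and $Y\les Z$ initially, then $Y\les Z$ afterwards. In particular, if $\cF(Y_0)\ges0$, the solution of $\dot Y=\cF(Y)$ starting at $Y_0$ is nondecreasing. If it is also bounded, it converges to a zero of $\cF$.

Let $\Phi_t$ be the flow of $\dot P=\cR(P)$, and set $P(t)\deq\Phi_t(0)$. By standard LQ theory \cite[Chapter 6]{YZ}, for $Z\ges0$ the number $\Phi_t(Z)[x]$ is the minimum of $\|z\|_t^2+\E Z[X(t)]$ over the admissible pairs from $x$. Thus $\Phi_t$ is order preserving and concave, $V_T(x)=P(T)[x]$, and $P(t)$ is nondecreasing and positive definite for $t>0$. Every admissible pair from $x$ satisfies
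\begin{gather}
\E P(T-t)[X(t)]\les\|z\|_T^2,\qquad 0\les t\les T,\label{DP}\\
\|z\|_T^2-V_T(x)=\|z-z_T\|_T^2 .\label{pyth}
\end{gather}
The first relation follows from dynamic programming. The second holds because $z_T$ is the element of least norm in a closed affine subspace.

For $\lambda>0$, let $U_\lambda(x)\in[0,\infty]$ be the infimum of the discounted cost $\E\int_0^\infty e^{-\lambda t}Q[z(t)]\,dt$ over the admissible pairs from $x$.

\begin{lemma}\label{lem:ARE}
For any $\Theta\in\R^{n\times n}$, the equation $\cR(P)=\Theta^\top P+P\Theta$ has at most one solution $P>0$. If $U_\lambda$ is finite everywhere, then $U_\lambda(x)=P[x]$, where $P>0$ solves $\cR(P)=\lambda P$, and a constant linear feedback attains the infimum.
\end{lemma}

\begin{proof}
The map $\cF(P)\deq\cR(P)-\Theta^\top P-P\Theta$ is the Riccati map of the system with $A-\Theta$ in place of $A$. Let $P,P'>0$ be zeros of $\cF$, and suppose that $P\les P'$ fails. Then there are $\theta\in(0,1)$ and $y\ne0$ with $\theta P\les P'$ and $\theta Py=P'y$. By \eqref{scale} and \eqref{qm}, $0=\cF(P')[y]\ges\cF(\theta P)[y]>0$, a contradiction. By symmetry, $P=P'$.

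Now take $\Theta=\lambda I/2$. Multiplication by $e^{-\lambda t/2}$ turns the discounted problem into the undiscounted problem for the shifted system. The finite-horizon values of the latter increase and are bounded by $U_\lambda$. They therefore converge to a zero $P>0$ of $\cF$ with $P[x]\les U_\lambda(x)$. By It\^o's formula, the feedback that minimizes in $\cF(P)$ costs at most $P[x]$.
\end{proof}

We need the following facts about semialgebraic sets \cite{BCR}.
\begin{enumerate}[(a)]
\item A set defined by a first-order formula in polynomial inequalities is semialgebraic, and a quantifier-free description of it can be computed.
\item A semialgebraic subset of $\R$ is a finite union of points and intervals. A semialgebraic family of nonempty sets has a semialgebraic selection.
\item A semialgebraic function on a half-line is, for large $t$, the sum of a convergent series $\sum_{k\ges k_0}a_kt^{-k/p}$, for some integers $k_0$ and $p\ges1$.
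\end{enumerate}
We also use Wilkie's theorem \cite{Wilkie} that $\R_{\exp}=(\R,+,\cdot,<,\exp)$ is o-minimal. It implies that a real function on a half-line that is definable in $\R_{\exp}$ is eventually monotone \cite{vdD}.

\begin{lemma}\label{lem:tame}
Let $Z(t)>0$ be a nondecreasing semialgebraic matrix function on a half-line.
\begin{enumerate}[\rm(i)]
\item There is $N\ges1$ such that $t\dot Z(t)\les NZ(t)$ for large $t$. Hence $Z(\kappa t)\les\kappa^NZ(t)$ for such $t$ and all $\kappa\ges1$.
\item Put $\Theta\deq Z^{-1/2}\frac d{dt}Z^{1/2}$. If $Y$ is semialgebraic and $0\les Y\les KZ$, then for large $t$,
$$
\dot Y=\Theta^\top Y+Y\Theta+E,\qquad \pm E\les Kt^{-1-\delta}Z .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The matrix $Z^{-1/2}\dot ZZ^{-1/2}$ is positive semidefinite. Its trace is $\frac d{dt}\log\det Z$, which is $O(1/t)$ by (c). This gives the first bound, so $t^{-N}Z(t)$ is eventually nonincreasing.

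(ii) Write $Y=Z^{1/2}HZ^{1/2}$. The function $H$ is bounded and semialgebraic, so $\dot H=O(t^{-1-\delta})$ by (c). Differentiating gives the formula with $E=Z^{1/2}\dot HZ^{1/2}$.
\end{proof}

\section{Structural decomposition and growth of the value function}\label{sec:growth}

In place of the Kalman decomposition we use the subspace
$$
\sG\deq\{x\in\R^n: U_\lambda(x)<\infty\ \text{for every }\lambda>0\}.
$$
We first show that the cost grows exponentially outside it.

\begin{proposition}\label{prop:exp}
There are $\kappa,\mu>0$ such that $V_T(x)\ges\kappa e^{\mu T}\dist(x,\sG)^2$ for all $x\in\R^n$ and $T\ges1$.
\end{proposition}

\begin{proof}
For $s>0$, add a new control term $v\,dt$, with $v\in\R^n$, to \eqref{state}, and add $s|v|^2$ to the stage cost. The enlarged system is stabilized by $u=0$, $v=-KX$. By Lemma \ref{lem:ARE}, its discounted value is $Z_\lambda(s)[x]$, where $Z_\lambda(s)$ is the unique positive definite solution of
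\begin{equation}\label{penal}
\cR(Z)-s^{-1}Z^2=\lambda Z .
\end{equation}
Thus $Z_\lambda(s)$ is semialgebraic and nondecreasing in $s$. We claim that
\begin{equation}\label{penal-limit}
\sup_{s>0}Z_\lambda(s)[x]=U_\lambda(x).
\end{equation}
Taking $v=0$ gives ``$\les$''. If the supremum is finite, then as $s\to\infty$ the optimal triples $(X,u,v)$ stay bounded in the discounted $L^2$ space, and $v\to0$. A weak limit is an admissible pair for \eqref{state} whose cost is at most the supremum. This proves \eqref{penal-limit}.

Assume $\sG\ne\R^n$. The subspaces $\{U_\lambda<\infty\}$ shrink as $\lambda\downarrow0$, so one of them equals $\sG$. Fix such a $\lambda$, write $Z=Z_\lambda$, and put
$$
\omega(s)\deq\min\{Z(s)[y]:\dist(y,\sG)=1\}.
$$
Suppose that $\omega\les K$. Then the compact sets $\{y:\dist(y,\sG)=1,\ Z(s)[y]\les K\}$ are nonempty and nested. By \eqref{penal-limit} a common point lies in $\sG$, which is impossible. Hence the nondecreasing semialgebraic function $\omega$ is unbounded, and $\omega(s)\ges s^\delta$ for large $s$.

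Take $N$ from Lemma \ref{lem:tame} and a large $s_0$. Set $Y(t)\deq\theta Z(s_0e^{\lambda t/N})$, where $\theta\in(0,1)$ is so small that $Y(1)\les P(1)$. By \eqref{penal} and \eqref{scale}, $\dot Y\les\lambda Y\les\cR(Y)$. Thus $P(t)\ges Y(t)$ for $t\ges1$, and the result follows with $\mu=\delta\lambda/N$.
\end{proof}

We next restrict the system to $\sG$. If $\sG=\{0\}$, the statements about this restriction are trivial. Let
$$
\sZ\deq\{z=(x,u): x,\,G_0z,\dots,G_dz\in\sG\}.
$$
Suppose that $0<\lambda<\mu$ and that $z$ has finite discounted cost. By \eqref{DP} and Proposition \ref{prop:exp},
$$
\kappa e^{\mu\tau}\,\E\dist(X(t),\sG)^2\les\|z\|_{t+\tau}^2\les Ke^{\lambda(t+\tau)},\qquad\tau\ges1 .
$$
Letting $\tau\to\infty$ gives $X(t)\in\sG$. Hence the drift and the diffusions lie in $\sG$ as well, that is, $z(t)\in\sZ$ for almost every $t$. By continuity of the paths at $t=0$, the space $\sZ$ projects onto $\sG$.

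Choose a linear map $F_0$ with $(x,F_0x)\in\sZ$ for all $x\in\sG$. The admissible pairs with values in $\sZ$ are the pairs $(X,F_0X+v)$ with $X(0)\in\sG$ and $(0,v)\in\sZ$. They form a system of type \eqref{state} with state space $\sG$, control $v$ and a positive definite cost. We call it the \emph{reduced system}. Its Riccati map is
$$
\hR(Y)[x]=\min\{(Q+\cL Y)[(x,u)]:(x,u)\in\sZ\},\qquad x\in\sG .
$$
Here and below, symmetric operators on $\sG$ are extended by zero on $\sG^\perp$ when needed. Let $\hPhi_t$ be the flow of $\hR$, and put $\hP(t)\deq\hPhi_t(0)$.

For $t>1/\mu$, Lemma \ref{lem:ARE} applies to the reduced system. It shows that for $x\in\sG$ the infimum $U_{1/t}(x)$ is attained and equals $\Pi(t)[x]$, where $\Pi(t)$ is the unique positive definite solution on $\sG$ of
\begin{equation}\label{ARE1}
\hR(\Pi)=\Pi/t .
\end{equation}
The function $\Pi$ is semialgebraic and nondecreasing. From now on we put
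$$
\Theta(t)\deq\Pi(t)^{-1/2}\frac d{dt}\Pi(t)^{1/2}.
$$
The matrix $\Pi$ gives the order of magnitude of $\hP$, but in general not its leading term. That term is given by a second algebraic equation.

\begin{proposition}\label{prop:Sigma}
For large $t$, the equation
\begin{equation}\label{ARE2}
\hR(\Sigma)=\Theta(t)^\top\Sigma+\Sigma\,\Theta(t)
\end{equation}
has a unique positive definite solution $\Sigma(t)$ on $\sG$. It is semialgebraic, $\Sigma\asymp\Pi\asymp\hP$, and
$$
(1-Kt^{-\delta})\Sigma(t)\les\hP(t)\les(1+Kt^{-\delta})\Sigma(t).
$$
\end{proposition}

\begin{proof}
All statements below are for large $t$.

\medskip
{\it Step 1.} We show that $\hP\asymp\Pi$. Using the discounted optimal pair on $[0,t]$ gives $\hP(t)\les e\,\Pi(t)$. Take $N$ from Lemma \ref{lem:tame} for $\Pi$, and put $Y_0(t)\deq\Pi(t/(N+1))$. Then $(N+1)^{-N}\Pi\les Y_0\les\Pi$ and
\begin{equation}\label{strict}
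\hR(Y_0)=\frac{N+1}t\,Y_0\ges\dot Y_0+\frac1t\,Y_0 .
\end{equation}
By \eqref{scale} and comparison, $\hP\ges\theta Y_0$ for a small $\theta>0$. Thus $\hP\asymp\Pi$. By Lemma \ref{lem:tame}(i), there is then $\sigma\in(0,1)$ such that
\begin{equation}\label{doubling}
\hP(t)\ges\sigma\hP(2t).
\end{equation}

{\it Step 2.} We show that for a $C^1$ function $Y>0$ and suitable $\delta'>0$,
\begin{align}
\dot Y\les\hR(Y)+Kt^{-1-\delta}Y&\quad\Longrightarrow\quad Y\les(1+O(t^{-\delta'}))\hP,\label{sub}\\
\dot Y\ges\hR(Y)-Kt^{-1-\delta}Y&\quad\Longrightarrow\quad Y\ges(1-O(t^{-\delta'}))\hP.\label{super}
\end{align}
In the first case, \eqref{scale} shows that $s\mapsto\exp(-K\int_t^sr^{-1-\delta}dr)Y(s)$ is a subsolution of the reduced Riccati equation on $[t,2t]$. Hence $Y(2t)\les e^{Kt^{-\delta}}\hPhi_t(Y(t))$. Let $\rho(t)$ be the least $\rho\ges0$ with $Y(t)\les(1+\rho)\hP(t)$. By concavity of $\hPhi_t$ and \eqref{doubling},
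$$
\hPhi_t\big((1+\rho)\hP(t)\big)\les(1+\rho)\hP(2t)-\rho\hP(t)\les\big(1+(1-\sigma)\rho\big)\hP(2t).
$$
Therefore $\rho(2t)\les(1-\sigma/2)\rho(t)+2Kt^{-\delta}$. Since $\rho$ is locally bounded, iteration gives \eqref{sub}.

In the second case, $Y(2t)\ges e^{-Kt^{-\delta}}\hPhi_t(Y(t))$ for the same reason. Let $\rho(t)$ be the least $\rho\in[0,1)$ with $Y(t)\ges(1-\rho)\hP(t)$. Then
$$
\hPhi_t\big((1-\rho)\hP(t)\big)\ges(1-\rho)\hP(2t)+\rho\hP(t)\ges\big(1-(1-\sigma)\rho\big)\hP(2t),
$$
which gives the same recursion and hence \eqref{super}.

\medskip
{\it Step 3.} We solve \eqref{ARE2}. Put $\cF_t(Y)\deq\hR(Y)-\Theta(t)^\top Y-Y\Theta(t)$, and let $|Y|_t$ be the largest eigenvalue of $\Pi(t)^{-1/2}Y\Pi(t)^{-1/2}$. By \eqref{strict} and Lemma \ref{lem:tame}(ii), $\cF_t(Y_0(t))\ges0$. Also $|Y_0(t)|_t\les1$.

We claim that for large $t$ no $Y$ satisfies
$$
Y\ges Y_0(t),\qquad\cF_t(Y)\ges0,\qquad|Y|_t=3 .
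$$
Otherwise, by (a) and (b), there would be a semialgebraic function $Y(t)$ with these properties on a half-line. Since $Y\asymp\Pi$, Lemma \ref{lem:tame}(ii) would give the hypothesis of \eqref{sub}. Then $3=|Y(t)|_t\les e+o(1)$, which is false.

Now fix a large $t$ and solve $dY/dr=\cF_t(Y)$ with initial value $Y_0(t)$. This solution is nondecreasing, so $\cF_t(Y(r))\ges0$ for all $r$. By the claim, $|Y(r)|_t<3$ for all $r$. Hence $Y(r)$ converges to a solution $\Sigma(t)$ of \eqref{ARE2} with $Y_0\les\Sigma\les3\Pi$. It is unique by Lemma \ref{lem:ARE}, and therefore semialgebraic. By Lemma \ref{lem:tame}(ii), $\Sigma$ satisfies the hypotheses of both \eqref{sub} and \eqref{super}. This completes the proof.
\end{proof}

On a finite horizon, the optimal pair may leave $\sZ$. The next lemma shows that it gains little by doing so.

\begin{lemma}\label{lem:leave}
For $x\in\sG$, as $T\to\infty$,
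$$
\hP(T-\sqrt T)[x]-O(1/T)\les V_T(x)\les\hP(T)[x].
$$
\end{lemma}

\begin{proof}
The upper bound is clear, and it shows that $V_T(x)$ grows at most polynomially. Call a quantity \emph{negligible} if it is $O(T^{-k})$ for every $k$. Put $S\deq T-\sqrt T$. Let $\pi$ and $\pi'$ be the orthogonal projections onto $\sG$ and $\sG^\perp$. For $z=(X,u)=z_T$, set
$$
\xi\deq\pi X,\qquad\eta\deq\pi'X,\qquad\beta_j\deq\pi'G_jz\quad(0\les j\les d).
$$
By \eqref{DP} and Proposition \ref{prop:exp}, $\sup_{t\les S}\E|\eta(t)|^2$ is negligible and $\E|X(S)|^2\les KV_T(x)$. By It\^o's formula,
$$
\E\int_0^S\sum_{j=1}^d|\beta_j|^2dt=\E|\eta(S)|^2-2\,\E\int_0^S\langle\eta,\beta_0\rangle\,dt,
$$
so this integral is negligible too.

Put $H_\tau\deq Q+\cL\hP(\tau)-\diag(\frac d{d\tau}\hP(\tau),0)$. With $\tau=S-t$, It\^o's formula gives
\begin{equation}\label{residual}
\|z\|_S^2-\hP(S)[x]=\E\int_0^SH_\tau[z(t)]\,dt .
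\end{equation}
The form $H_\tau$ is nonnegative on $\sZ$. It vanishes at $z^0\deq(\xi,F_\tau\xi)\in\sZ$, where $F_\tau$ is the minimizing feedback in $\hR(\hP(\tau))$. Consequently the linear functional $\langle H_\tau z^0,\cdot\,\rangle$ vanishes on $\sZ$. Now $\sZ$ is the kernel of the fixed linear map $z\mapsto(\eta,\beta_0,\dots,\beta_d)$. Using a pseudoinverse of that map, we can write
$$
\langle H_\tau z^0,z\rangle=\langle L(\tau)\xi,\eta\rangle+\sum_{j=0}^d\langle L_j(\tau)\xi,\beta_j\rangle .
$$
The matrices $H_\tau$, $F_\tau$, $L$, $L_j$ and $\dot L_j$ grow at most polynomially in $\tau$, because $\hP$ does.

Write $z-z^0=(\eta,w)$. Since $H_\tau[(0,w)]\ges0$,
$$
H_\tau[z]=2\langle H_\tau z^0,z\rangle+H_\tau[(\eta,w)]
\ges2\langle H_\tau z^0,z\rangle-2|H_\tau|\,|\eta|\,(|\eta|+|w|).
$$
Insert this in \eqref{residual}. By the Cauchy--Schwarz inequality, every term containing $\eta$ or some $\beta_j$ with $j\ges1$ is negligible. For the remaining term, It\^o's formula gives
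\begin{align*}
\E\int_0^S\langle L_0\xi,\beta_0\rangle\,dt
={}&\E\langle L_0(0)\xi(S),\eta(S)\rangle\\
&-\E\int_0^S\Big[\langle L_0\pi G_0z-\dot L_0\xi,\eta\rangle+\sum_{j=1}^d\langle L_0\pi G_jz,\beta_j\rangle\Big]dt,
\end{align*}
which is also negligible. Since $V_T(x)\ges\|z\|_S^2$, the lower bound follows.
\end{proof}

We can now describe the growth of the cost at every initial state.

\begin{theorem}\label{thm:growth}
Let {\rm(A)} hold and let $x\ne0$.
\begin{enumerate}[\rm(i)]
\item If $x\in\sG$, there are $c>0$, $\delta>0$ and a rational number $\alpha(x)\ges0$ such that
$$
V_T(x)=\big(1+O(T^{-\delta})\big)\Sigma(T)[x]=\big(1+O(T^{-\delta})\big)\,c\,T^{\alpha(x)} .
$$
\item If $x\notin\sG$, then $T^{-1}\log V_T(x)$ converges to a finite positive limit.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $\Sigma(T)[x]$ is semialgebraic and bounded away from zero. Hence (i) follows from (c), Proposition \ref{prop:Sigma} and Lemma \ref{lem:leave}.

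For (ii), we approximate $P$ by curves definable in $\R_{\exp}$. We measure the error in Thompson's metric
$$
d_{\rm Th}(Y,Z)\deq\min\{\rho\ges0:e^{-\rho}Z\les Y\les e^\rho Z\},\qquad Y,Z>0 .
$$

{\it Step 1.} We define an implicit time step. For $Y,Z>0$, put
$$
\cS(Y,Z)\deq Y^{1/2}\log(Y^{-1/2}ZY^{-1/2})Y^{1/2}.
$$
This map is nondecreasing in $Z$ and positively homogeneous of degree one in $(Y,Z)$. Moreover,
$$
\cS(Y,e^aZ)=\cS(Y,Z)+aY,\qquad\text{and}\qquad\cS(Y,Z)[y]=0\ \text{ if }Yy=Zy .
$$
With $\widetilde Y=Z^{-1/2}YZ^{-1/2}$, we also have
$$
\cS(Y,Z)=\lim_{r\downarrow0}\,r^{-1}Z^{1/2}(\widetilde Y^{1-r}-\widetilde Y)Z^{1/2}.
$$
Since $\widetilde Y\mapsto\widetilde Y^{1-r}$ is operator monotone, $\cS(\cdot,Z)$ is quasimonotone.

For every $h>0$ and $Z>0$, the equation
\begin{equation}\label{step}
h\cR(Y)+\cS(Y,Z)=0
\end{equation}
has a solution $Y>0$. Indeed, choose $K$ with $\pm\cR(Z)\les KZ$. By \eqref{scale}, the left side of \eqref{step} is nonnegative at $e^{-Kh}Z$ and nonpositive at $e^{Kh}Z$. Its flow from the first point is therefore nondecreasing and bounded, and it converges to a zero.

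\medskip
{\it Step 2.} Let $Y$ solve \eqref{step}, let $P>0$ be any matrix, and put $\rho=d_{\rm Th}(P,Y)$ and $\rho'=d_{\rm Th}(P,Z)$. We claim that, for either choice of sign,
\begin{equation}\label{touch}
Py=e^{\pm\rho}Yy\quad\Longrightarrow\quad\pm h\cR(P)[y]\les(\rho'-\rho)P[y].
\end{equation}
For the upper sign, \eqref{qm}, \eqref{scale} and $Z\ges e^{-\rho'}P$ give
$$
h\cR(P)[y]\les he^\rho\cR(Y)[y]=-\cS(e^\rho Y,e^\rho Z)[y]\les-\cS(e^\rho Y,e^{\rho-\rho'}P)[y]=(\rho'-\rho)P[y].
$$
For the lower sign, replace $(\rho,\rho')$ by $(-\rho,-\rho')$ and reverse the inequalities. Note that the hypothesis of \eqref{touch} always holds for some $y\ne0$ and some sign.

\medskip
{\it Step 3.} We estimate the error of the scheme. Choose $L$ with $\pm\cR(P(1))\les LP(1)$. Let $Y_0=P(1)$, and let $Y_i$ be any solution of \eqref{step} with $Z=Y_{i-1}$. Put
$$
\rho_i(t)\deq d_{\rm Th}(P(1+t),Y_i)=\max_{|y|=1}\Big|\log\frac{P(1+t)[y]}{Y_i[y]}\Big| .
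$$
These functions are locally Lipschitz. Where $\rho_i$ is differentiable, its derivative is $\pm\cR(P)[y]/P[y]$, with $P=P(1+t)$ and $y\ne0$ as in \eqref{touch}. Hence
$$
h\dot\rho_i\les\rho_{i-1}-\rho_i\quad\text{a.e.},\qquad i\ges1 .
$$
At $t=0$, \eqref{touch} gives $\rho_i(0)\les\rho_{i-1}(0)+Lh$, so $\rho_i(0)\les Lih$. By comparison, $P(1)\les P(1+t)\les e^{Lt}P(1)$, so $\rho_0(t)\les Lt$.

The functions $g_i(t)\deq(t-ih)^2+th$ satisfy $h\dot g_i=g_{i-1}-g_i$. By concavity of the square root, $\phi_i\deq L\sqrt{g_i}$ satisfies $h\dot\phi_i\ges\phi_{i-1}-\phi_i$. Also $\phi_0(t)\ges Lt$ and $\phi_i(0)=Lih$. Induction on $i$ gives $\rho_i\les\phi_i$. Taking $i=k$ and $h=t/k$, we obtain
\begin{equation}\label{CL}
d_{\rm Th}(P(1+t),Y_k)\les Lt/\sqrt k .
\end{equation}

{\it Step 4.} Fix $k$. Let $\chi_k(t)$ be the infimum of $t^{-1}\log Y_k[x]$ over all chains $Y_1,\dots,Y_k$ as above with $h=t/k$. The logarithm of a positive definite matrix is definable in $\R_{\exp}$, by orthogonal diagonalization. Hence so is $\chi_k$. By \eqref{CL}, $\chi_k$ differs by at most $L/\sqrt k$ from $t^{-1}\log V_{1+t}(x)$, which is bounded for $t\ges1$. Thus $\chi_k(t)$ converges as $t\to\infty$. The upper and lower limits of $t^{-1}\log V_{1+t}(x)$ therefore differ by at most $2L/\sqrt k$. Since $k$ is arbitrary, the limit exists. It is positive by Proposition \ref{prop:exp}.
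\end{proof}

\section{The steady profile}\label{sec:profile}

In view of \eqref{moment}, the role of the steady pairs is played by the cone of \emph{steady moment matrices}
$$
\sM\deq\{M\in\dbS^{n+m}:M\ges0,\ \cL^*M=0\}.
$$
The following theorem shows that, on the scale of the horizon, the optimal pair moves inside this cone. It need not stay at one point.

\begin{theorem}\label{thm:profile}
Let {\rm(A)} hold, let $\alpha>0$, and suppose that $V_T(x)=O(T^\alpha)$. As $T\to\infty$, the matrix-valued measures
\begin{equation}\label{nuT}
\nu_T(ds)\deq T^{1-\alpha}\,\E\big[z_T(sT)z_T(sT)^\top\big]\,ds
\end{equation}
converge weakly on $[0,1]$ to a measure $\nu=M_0\,\delta_0+M(s)\,ds$. Here $\delta_0$ is the unit mass at $0$, $M_0\in\sM$, $M(s)\in\sM$ for $0\les s<1$, and
\begin{equation}\label{form}
M(s)=\sum_{i=1}^{r}M_i\,(1-s)^{\gamma_i}\log^{k_i}(1-s)
\end{equation}
for finitely many complex matrices $M_i$, complex numbers $\gamma_i$ and integers $k_i\ges0$.
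\end{theorem}

\begin{proof}
By Theorem \ref{thm:growth}, $x\in\sG$ and $c\deq\lim T^{-\alpha}V_T(x)$ exists. If $c=0$, then $\nu=0$. We may thus assume $c>0$, so that $\alpha=\alpha(x)$ is rational.

\medskip
{\it Step 1.} We introduce a family of algebraic Lyapunov equations. For large $\tau$, let $\Psi_\tau:\sG\to\sZ$ send $\xi$ to the pair $(\xi,u)$ that attains the minimum in $\hR(\Sigma(\tau))[\xi]$. This map is linear in $\xi$ and semialgebraic in $\tau$. For symmetric $Y$ on $\sG$, put
$$
\cA_\tau Y\deq\Psi_\tau^\top(\cL Y)\Psi_\tau-\Theta(\tau)^\top Y-Y\Theta(\tau).
$$
This operator has the form $Y\mapsto a^\top Y+Ya+\sum_jb_j^\top Yb_j$, so it generates an order-preserving semigroup. Equation \eqref{ARE2} says that
$$
\cA_\tau\Sigma(\tau)=-\Psi_\tau^\top Q\Psi_\tau<0 .
$$
Since $\Sigma(\tau)>0$, the semigroup is exponentially stable.

Fix $\gamma\ges0$ and $\Lambda\in\dbS^{n+m}$ with $0\les\Lambda\les Q$, and define
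$$
Y_\gamma(\tau)\deq(\gamma/\tau-\cA_\tau)^{-1}(\Psi_\tau^\top\Lambda\Psi_\tau)
=\int_0^\infty e^{-\gamma r/\tau}e^{r\cA_\tau}(\Psi_\tau^\top\Lambda\Psi_\tau)\,dr .
$$
The function $Y_\gamma$ is semialgebraic, and $0\les Y_\gamma\les\Sigma$. For $(\gamma,\Lambda)=(0,Q)$ it equals $\Sigma$. By Lemma \ref{lem:tame}(ii) and $\Sigma\asymp\Pi$,
$$
\dot Y_\gamma=\Theta^\top Y_\gamma+Y_\gamma\Theta+E_\gamma,\qquad\pm E_\gamma\les K\tau^{-1-\delta}\Sigma,
$$
where $K$ and $\delta$ may depend on $\gamma$ and $\Lambda$.

\medskip
{\it Step 2.} We compute the moments of $\nu_T$. Put $S=T-\sqrt T$. Let $\tilde z=(\tilde X,\tilde u)$ be the pair from $x$ that obeys the feedback law $\tilde z(t)=\Psi_{T-t}\tilde X(t)$ on $[0,S]$ and is optimal for the reduced system on $[S,T]$. With $\tau=T-t$, It\^o's formula gives
\begin{equation}\label{ito-gamma}
\frac d{dt}\Big(\tau^\gamma\,\E Y_\gamma(\tau)[\tilde X]\Big)
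=-\tau^\gamma\,\E\big(\Lambda[\tilde z]+E_\gamma(\tau)[\tilde X]\big),\qquad0\les t\les S .
\end{equation}
Taking $(\gamma,\Lambda)=(0,Q)$ and applying Gronwall's inequality, we find
$$
\E\Sigma(T-t)[\tilde X(t)]\les K\Sigma(T)[x]\les KT^\alpha,\qquad0\les t\les S .
$$
Since $\int_{\sqrt T}^\infty\tau^{-1-\delta}d\tau\to0$, integrating \eqref{ito-gamma} now gives, for every $\gamma$ and $\Lambda$,
\begin{equation}\label{mellin0}
Y_\gamma(T)[x]=\E\int_0^S(1-t/T)^\gamma\Lambda[\tilde z]\,dt+T^{-\gamma/2}\,\E Y_\gamma(\sqrt T)[\tilde X(S)]+o(T^\alpha).
\end{equation}
By Proposition \ref{prop:Sigma}, the cost of $\tilde z$ on $[S,T]$ is
$$
\E\hP(\sqrt T)[\tilde X(S)]=\E\Sigma(\sqrt T)[\tilde X(S)]+o(T^\alpha).
$$
Thus \eqref{mellin0} with $(\gamma,\Lambda)=(0,Q)$ gives $\|\tilde z\|_T^2=\Sigma(T)[x]+o(T^\alpha)$. By Theorem \ref{thm:growth} and \eqref{pyth}, $\|\tilde z-z_T\|_T^2=o(T^\alpha)$.

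We may therefore replace $\tilde z$ by $z_T$ in the integral in \eqref{mellin0}. If $\gamma>0$, the second term on the right and the integral over $[S,T]$ are both $O(T^{\alpha-\gamma/2})$. Hence
\begin{equation}\label{mellin}
\int_0^1(1-s)^\gamma\langle\Lambda,\nu_T(ds)\rangle=T^{-\alpha}Y_\gamma(T)[x]+o(1),\qquad\gamma>0 .
\end{equation}
The function $T^{-\alpha}Y_\gamma(T)[x]$ is bounded and semialgebraic in $T$, so it has a limit $\varphi_\Lambda(\gamma)$.

\medskip
{\it Step 3.} We prove convergence. The measures $\nu_T$ are positive semidefinite and $\langle Q,\nu_T[0,1]\rangle\to c$, so they have weak limit points. For any such point $\nu$, the bound $\|z_T\|_{sT}^2\ges V_{sT}(x)$ gives $\langle Q,\nu[0,s]\rangle\ges cs^\alpha$. Letting $s\uparrow1$, we see that $\nu$ has no mass at $1$. The matrices $\Lambda$ with $0\les\Lambda\les Q$ span $\dbS^{n+m}$. Hence \eqref{mellin} with $\gamma=1,2,\dots$ determines $(1-s)\nu$, and so determines $\nu$. Thus $\nu_T\to\nu$.

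\medskip
{\it Step 4.} We identify the form of $\nu$. By Cramer's rule, $T^{-\alpha}Y_\gamma(T)[x]=p_T(\gamma)/q_T(\gamma)$, where $p_T$ and $q_T$ are polynomials of degree at most $n^2$. Normalize the coefficient vector of $(p_T,q_T)$ to have length one, and pass to a convergent subsequence. We obtain polynomials $(p,q)\ne(0,0)$ with $q\varphi_\Lambda=p$ on $(0,\infty)$. Necessarily $q\ne0$.

The function $\varphi_\Lambda$ is the Laplace transform of the image of $\langle\Lambda,\nu\rangle$ under $s\mapsto-\log(1-s)$. It is therefore continuous and bounded, and we have just shown that it is rational. By partial fractions and uniqueness of Laplace transforms, the image measure is an atom at $0$ plus a density that is an exponential polynomial. Changing variables back gives $\nu=M_0\delta_0+M(s)ds$ with \eqref{form}.

\medskip
{\it Step 5.} We show that the profile is steady. Let $\psi\in C^1[0,1]$ with $\psi(1)=0$. By \eqref{moment},
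$$
\int_0^1\psi\,\cL^*\nu_T(ds)=-T^{-\alpha}\psi(0)xx^\top-T^{-1-\alpha}\int_0^T\psi'(t/T)\,\E[X_TX_T^\top]\,dt\longrightarrow0 .
$$
Hence $\cL^*\nu=0$. Since $\nu\ges0$ and $M(\cdot)$ is continuous on $[0,1)$, both $M_0$ and $M(s)$ lie in $\sM$.
\end{proof}

By \eqref{ITP}, a turnpike can exist only on the subspace of \emph{feasible initial states}
$$
\sX\deq\{x\in\R^n:V_T(x)=O(T)\}=\{x\in\sG:\Pi(t)[x]=O(t)\}.
$$
The second description follows from Theorem \ref{thm:growth} and $\Sigma\asymp\Pi$. For $x\in\sX$, the \emph{profile at $x$} is the measure $\nu$ of Theorem \ref{thm:profile} with $\alpha=1$. We call it \emph{constant} if $\nu=M^*ds$ for some matrix $M^*$.

We now introduce the static problem. Write $M^{11}$ for the upper left $n\times n$ block of $M\in\dbS^{n+m}$, and consider the constraints
\begin{equation}\label{SDP}
M\ges0,\qquad\cL^*M=\lambda(M^{11}-xx^\top).
\end{equation}
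Let $\sV_x$ be the set of all limits of solutions of \eqref{SDP} along sequences $\lambda\downarrow0$. It is a subset of $\sM$, and it does not depend on $Q$.

\medskip
\noindent{\bf Problem (O).} Given $x\in\R^n$, minimize $\langle Q,M\rangle$ over $M\in\sV_x$.

\medskip

Let $V^*(x)$ be the value of this problem, with $V^*(x)=\infty$ if $\sV_x$ is empty. For $x\in\sG$ and $0<\lambda<\mu$, let $z^\lambda$ be the optimal pair for $U_\lambda(x)$, and put
$$
M^\lambda\deq\lambda\,\E\int_0^\infty e^{-\lambda t}z^\lambda(t)z^\lambda(t)^\top dt .
$$

\begin{proposition}\label{prop:static}
The value $V^*(x)$ is finite if and only if $x\in\sX$. In that case
$$
V^*(x)=\lim_{\lambda\downarrow0}\lambda U_\lambda(x)=\lim_{t\to\infty}\Pi(t)[x]/t,
$$
and every limit point of $M^\lambda$ as $\lambda\downarrow0$ solves Problem {\rm(O)}.
\end{proposition}

\begin{proof}
The limit of $\lambda U_\lambda(x)$ exists in $[0,\infty]$, and it is finite exactly on $\sX$. For $x\in\sG$ this follows from (c). For $x\notin\sG$ we have $U_\lambda(x)=\infty$ for small $\lambda$.

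By \eqref{penal}, the matrix $Z=Z_\lambda(s)$ satisfies $Q+\cL Z\ges\lambda\diag(Z,0)$. Pairing this with a solution $M$ of \eqref{SDP} gives $\langle Q,M\rangle\ges\lambda Z[x]$. By \eqref{penal-limit}, $\langle Q,M\rangle\ges\lambda U_\lambda(x)$. Hence $V^*(x)\ges\lim\lambda U_\lambda(x)$.

Conversely, let $x\in\sX$. Integrating \eqref{moment} by parts shows that $M^\lambda$ satisfies \eqref{SDP}. Also $\langle Q,M^\lambda\rangle=\lambda U_\lambda(x)$. Thus $M^\lambda$ is bounded as $\lambda\downarrow0$, and its limit points lie in $\sV_x$ and attain the lower bound.
\end{proof}

\section{The integral turnpike property}\label{sec:turnpike}

We now characterize the set $\sT$ of initial states at which \eqref{ITP} holds.

\begin{theorem}\label{thm:turnpike}
Let {\rm(A)} hold. For $x\in\R^n$, the following statements are equivalent.
\begin{enumerate}[\rm(i)]
\item The integral turnpike property \eqref{ITP} holds at $x$.
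\item $x\in\sX$, and the profile at $x$ is constant.
\item $\lim_{T\to\infty}V_T(x)/T=V^*(x)<\infty$.
\item There are $\delta>0$ and a process $z^*$ as in \eqref{ITP} such that
$$
\frac1T\,\|z_T-z^*\|_T^2+\Big|\frac1T\,V_T(x)-V^*(x)\Big|=O(T^{-\delta}).
$$
\end{enumerate}
In this case the constant value $M^*$ of the profile solves Problem {\rm(O)}, and every $z^*$ satisfying \eqref{ITP} obeys
\begin{equation}\label{avg}
\lim_{T\to\infty}\frac1T\,\E\int_0^Tz^*(t)z^*(t)^\top dt=M^* .
\end{equation}
Moreover, $\sT$ is a linear subspace. In terms of the solutions of \eqref{ARE1} and \eqref{ARE2},
\begin{equation}\label{test}
\sT=\big\{x\in\sG:\ \Pi(t)[x]=O(t),\ \ \Pi(t)[x]-\Sigma(t)[x]=o(t)\big\}.
\end{equation}
\end{theorem}

\begin{proof}
{\it Step 1.} We compare the two limits in (iii). Let $x\in\sX$, and put
$$
c=c(x)\deq\lim_{T\to\infty}V_T(x)/T=\lim_{T\to\infty}\Sigma(T)[x]/T .
$$
By Theorem \ref{thm:growth}, Proposition \ref{prop:static} and (c), we can fix $\delta\in(0,1)$ such that
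\begin{equation}\label{rates}
|V_T(x)-cT|\les K(1+T)^{1-\delta},\qquad|\lambda U_\lambda(x)-V^*(x)|\les K\lambda^\delta
\end{equation}
for all $T\ges0$ and all small $\lambda$. By Fubini's theorem, $U_\lambda(x)=\int_0^\infty\lambda e^{-\lambda T}\|z^\lambda\|_T^2\,dT$. Together with \eqref{pyth} and \eqref{rates}, this gives
\begin{equation}\label{gap}
\lambda^2\int_0^\infty e^{-\lambda T}\|z^\lambda-z_T\|_T^2\,dT=V^*(x)-c(x)+O(\lambda^\delta).
\end{equation}
Thus $V^*-c$ is a nonnegative quadratic form on $\sX$. Its zero set, which is the set where (iii) holds, is a subspace and equals the right side of \eqref{test}.

\medskip
{\it Step 2.} We show that (i) implies (ii). By \eqref{ITP}, $x\in\sX$. Put $M^*\deq\nu[0,1]$. By \eqref{ITP} and the Cauchy--Schwarz inequality,
$$
\nu_T[0,s]=\frac1T\,\E\int_0^{sT}z^*z^{*\top}dt+o(1),\qquad0<s\les1 .
$$
The case $s=1$ gives \eqref{avg}. Applying \eqref{avg} at time $sT$ then gives $\nu_T[0,s]\to sM^*$ for every $s$. Hence $\nu=M^*ds$.

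\medskip
{\it Step 3.} We show that (ii) implies (iii). By Step 1, it suffices to prove $V^*(x)\les c$. Fix $k\ges1$ and put $T=2k/\lambda$. Let $\hat z=(\hat X,\hat u)$ be optimal for the reduced system on $[0,T]$. By \eqref{pyth}, Proposition \ref{prop:Sigma} and Theorem \ref{thm:growth},
$$
\|\hat z-z_T\|_T^2=\hP(T)[x]-V_T(x)=o(T).
$$
Follow $\hat z$ until time $T/2$, and then use the optimal discounted feedback. This gives
$$
\lambda U_\lambda(x)\les\lambda\,\E\int_0^{T/2}e^{-\lambda t}Q[\hat z]\,dt+\lambda e^{-k}\,\E\Pi(1/\lambda)[\hat X(T/2)].
$$
By (ii), the first term tends to $c(1-e^{-k})$ as $\lambda\downarrow0$. For the second, note that $\Pi(1/\lambda)\les\Pi(T/2)\les K\hP(T/2)$, with $K$ independent of $k$. By \eqref{DP} for the reduced system, the second term is thus at most $K\lambda e^{-k}\hP(T)[x]$. Letting $\lambda\downarrow0$, we obtain
$$
V^*(x)\les c+2Kc\,ke^{-k}.
$$
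Now let $k\to\infty$.

\medskip
{\it Step 4.} We show that (iii) implies (iv). By Proposition \ref{prop:static}, $x\in\sX$. For large $R$, put
$$
\Delta(T)\deq\|z^{1/R}-z_T\|_T^2=\|z^{1/R}\|_T^2-V_T(x).
$$
By \eqref{gap}, $\int_0^{2R}\Delta(T)\,dT\les KR^{2-\delta}$. Let $\ell\deq R^{1-\delta/2}$ and $T\les R$. For $T'\in[T,T+\ell]$, \eqref{rates} gives
$$
\Delta(T)\les\Delta(T')+V_{T'}(x)-V_T(x)\les\Delta(T')+K\ell .
$$
Averaging over $T'$, we find
\begin{equation}\label{allT}
\|z^{1/R}-z_T\|_T^2\les KR^{1-\delta/2},\qquad0<T\les R .
\end{equation}
Take a large $R_0$, and put $R_k=2^kR_0$ for $k\ges0$ and $R_{-1}=0$. Define $z^*\deq z^{1/R_k}$ on $[R_{k-1},R_k)$. For $k\les j$, apply \eqref{allT} with $T=R_k$, once with $R=R_k$ and once with $R=R_j$. This gives
$$
\|z^{1/R_k}-z^{1/R_j}\|_{R_k}^2\les KR_j^{1-\delta/2}.
$$
Let $R_{j-1}\les T<R_j$ with $j\ges1$. Summing over $k\les j$ and using \eqref{allT} once more, we obtain
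$$
\|z_T-z^*\|_T^2\les K(j+1)R_j^{1-\delta/2}\les KT^{1-\delta/3}.
$$
In particular, $\|z^*\|_T^2=O(T)$. With \eqref{rates}, this proves (iv). Clearly (iv) implies (i).

\medskip
{\it Step 5.} We show that $M^*$ solves Problem (O). By Fubini's theorem,
$$
M^\lambda=\lambda^2\int_0^\infty e^{-\lambda T}\Big(\E\int_0^Tz^\lambda z^{\lambda\top}dt\Big)dT .
$$
By \eqref{gap}, (iii) and the Cauchy--Schwarz inequality, replacing $z^\lambda$ by $z_T$ changes the right side by $o(1)$. Since $\E\int_0^Tz_Tz_T^\top dt=TM^*+o(T)$, it follows that $M^\lambda\to M^*$. Proposition \ref{prop:static} completes the proof.
\end{proof}

\begin{corollary}
Let {\rm(A)} hold.
\begin{enumerate}[\rm(i)]
\item In fixed dimensions, the set of data $(A,B,C_j,D_j,Q,x)$ for which \eqref{ITP} holds is semialgebraic. For rational data, the property is decidable.
\item In an affine problem, the initial states with property \eqref{ITP} form an affine subspace, possibly empty. At such a state, $z^*$ can be chosen to be a constant deterministic pair if and only if the matrix $M^*$ of the homogenized problem has rank one.
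\end{enumerate}
\end{corollary}

\begin{proof}
(i) By \eqref{penal} and \eqref{penal-limit}, the space $\sG$ is defined by a first-order formula in the data. The same is then true of $\sZ$, $\Pi$, $\Theta$, $\Sigma$ and the conditions in \eqref{test}. Now apply (a).

(ii) The set in question is $\{x:(x,1)\in\sT\}$. If $z^*\equiv w$, then $M^*=ww^\top$ by \eqref{avg}, and $M^*\ne0$ because of the adjoined coordinate. Conversely, let $M^*=ww^\top$. After a change of sign, the adjoined coordinate of $w$ equals $1$. The corresponding column of $M^*$ is $w$, and it is the limit of $T^{-1}\E\int_0^Tz_T\,dt$. Expanding the square gives $T^{-1}\E\int_0^T|z_T-w|^2dt\to0$.
\end{proof}

The two examples below use a single Brownian motion. The first shows that the exponents in Theorems \ref{thm:growth} and \ref{thm:turnpike} cannot be restricted further.

\begin{example}\label{ex:rational}
Fix integers $k,\ell\ges1$, let $Q=I$, and consider
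\begin{gather*}
dX_i=X_{i+1}\,dt\quad(1\les i<k),\qquad dX_k=u\,dt,\\
dY_1=X_1\,dW,\qquad dY_i=Y_{i-1}\,dW\quad(2\les i\les\ell).
\end{gather*}
Start from $X_k=1$, with all other coordinates zero. By It\^o's isometry,
$$
\E\int_0^T|Y|^2dt=\E\int_0^T\sum_{i=1}^\ell\frac{(T-t)^i}{i!}\,X_1(t)^2\,dt .
$$
Put $\varepsilon=T^{-\ell/(2k)}$. Let $\phi$ be smooth on $[0,\infty)$, equal to $r^{k-1}/(k-1)!$ near $r=0$, and zero for $r\ges1$. The choice $X_1(t)=\varepsilon^{k-1}\phi(t/\varepsilon)$ shows that $V_T(x)\les K/\varepsilon$. Hence the optimal pair satisfies $\E\int_0^1X_1^2\,dt\les K\varepsilon^{2k-1}$.

The Sobolev trace inequality on $[0,r]$, applied to each path, gives
$$
1=|X_1^{(k-1)}(0)|^2\les K\Big(r^{1-2k}\,\E\int_0^rX_1^2\,dt+r\,\E\int_0^ru^2\,dt\Big).
$$
Take $r$ to be a large fixed multiple of $\varepsilon$. The first term on the right is then at most $1/2$, so $\E\int_0^1u_T^2\,dt\ges1/(K\varepsilon)$. Therefore
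$$
V_T(x)\asymp\|z_T\|_1^2\asymp T^{\ell/(2k)},
$$
and every positive rational number occurs as $\alpha(x)$.

If $\ell<2k$, then \eqref{ITP} holds with $z^*=0$. However, every reference process $z^*$ satisfies
$$
\frac1T\|z_T-z^*\|_T^2\ges\frac1T\|z_T-z^*\|_1^2\ges K^{-1}T^{-(1-\ell/(2k))}
$$
for large $T$. So no single $\delta$ works for all systems in Theorem \ref{thm:turnpike}(iv). An exponential estimate $\E|z_T(t)-z^*(t)|^2\les K(e^{-\lambda t}+e^{-\lambda(T-t)})$ is impossible as well.
\end{example}

The second example shows that $\sT$ can be smaller than $\sX$, and that the exponents in \eqref{form} can be irrational.

\begin{example}\label{ex:bent}
Fix $p>0$, put $\theta=p(p+1)/2$, and consider
$$
dX_1=u\,dt,\qquad dX_2=u\,dW,\qquad dX_3=X_2\,dW,\qquad Q[z]=\theta X_1^2+X_2^2+X_3^2+u^2 .
$$
The matrices $P$ and $\Pi$ are diagonal, with
\begin{align*}
P_{33}&=t,& P_{22}&=t+t^2/2,& \dot P_{11}&=\theta-P_{11}^2/(1+t+t^2/2),\\
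\Pi_{33}&=t,& \Pi_{22}&=t+t^2,& \Pi_{11}/t&=\theta-\Pi_{11}^2/(1+t+t^2).
\end{align*}
The point $x=(1,0,0)$ is an equilibrium for $u=0$, so it is feasible. Letting $t\to\infty$ in the last column, we find that $c=\lim V_T(x)/T$ and $V^*=V^*(x)$ satisfy
$$
c+2c^2=\theta=V^*+(V^*)^2 .
$$
Thus $c=p/2<V^*$, and there is no turnpike at $x$. For $Q=I$ the two values are $1/2$ and $(\sqrt5-1)/2$.

With $\tau=T-t$, the optimal control is $u=-P_{11}(\tau)X_1/(1+P_{22}(\tau))$, whose gain is asymptotic to $p/\tau$. Hence
$$
X_1(sT)\longrightarrow(1-s)^p,\qquad0\les s<1,
$$
and the first diagonal entry of $M(s)$ is $(1-s)^{2p}$.

Here $\sX=\{x_2=0\}$ and $\sT=\{x_1=x_2=0\}$. If $X_1$ is replaced by $X_1-a$ in the cost, the turnpike set becomes $\{x_1=a,\ x_2=0\}$. It therefore depends on the cost, and not only on the state equation.
\end{example}

\begin{remark}
The question studied here, and the idea of attaching a static problem to each initial state, come from Sun--Yuan \cite{SYuan}. The restriction to $\sG$ parallels the reduction to the stabilizable subspace in \cite{SYZ}. Puiseux expansions of discounted values were introduced for stochastic games by Bewley--Kohlberg \cite{BK}, and o-minimality was used in that setting by Bolte--Gaubert--Vigeral \cite{BGV}. Contraction of generalized Riccati flows in Thompson's metric was studied by Gaubert--Qu \cite{GQu}, and Step 2 of Proposition \ref{prop:Sigma} is a version of it on dyadic time scales. Estimate \eqref{CL} is of Crandall--Liggett type \cite{CL}; see \cite{LP} for such estimates in Thompson's metric. The map $\cS$ is the relative operator entropy of \cite{FK}. The constraints \eqref{SDP} are the second-moment form of those for discounted occupational measures \cite{GQ}. That discounted and finite-horizon averages may have different pointwise limits in dynamic programming was shown in \cite{LS}. By Theorem \ref{thm:turnpike}, in the present setting they differ exactly at the feasible states that have no turnpike.
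\end{remark}

\begin{thebibliography}{99}\small

\bibitem{BJ} E.~Bayraktar and J.~Jian, \emph{Ergodicity and turnpike properties of linear-quadratic mean field control problems}, arXiv:2502.08935.

\bibitem{BK} T.~Bewley and E.~Kohlberg, \emph{The asymptotic theory of stochastic games}, Math. Oper. Res., 1 (1976), 197--208.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{BGV} J.~Bolte, S.~Gaubert, and G.~Vigeral, \emph{Definable zero-sum stochastic games}, Math. Oper. Res., 40 (2015), 171--191.

\bibitem{CL} M.~G.~Crandall and T.~M.~Liggett, \emph{Generation of semi-groups of nonlinear transformations on general Banach spaces}, Amer. J. Math., 93 (1971), 265--298.

\bibitem{DSS} R.~Dorfman, P.~A.~Samuelson, and R.~M.~Solow, \emph{Linear Programming and Economic Analysis}, McGraw-Hill, 1958.

\bibitem{vdD} L.~van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

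\bibitem{FLT} M.~Fliess, C.~Lobry, and E.~Tr\'elat, \emph{A flatness proof of the exponential turnpike phenomenon for linear-quadratic optimal control problems}, arXiv:2604.05511.

\bibitem{FK} J.~I.~Fujii and E.~Kamei, \emph{Relative operator entropy in noncommutative information theory}, Math. Japon., 34 (1989), 341--348.

\bibitem{GQ} V.~Gaitsgory and M.~Quincampoix, \emph{Linear programming approach to deterministic infinite horizon optimal control problems with discounting}, SIAM J. Control Optim., 48 (2009), 2480--2512.

\bibitem{GQu} S.~Gaubert and Z.~Qu, \emph{The contraction rate in Thompson metric of order-preserving flows on a cone -- application to generalized Riccati equations}, arXiv:1206.0448.

\bibitem{GL} R.~Guglielmi and Z.~Li, \emph{Necessary conditions for turnpike property for generalized linear-quadratic problems}, arXiv:2403.08958.

\bibitem{JNW} H.~Jia, Y.-H.~Ni, and G.~Wang, \emph{Stabilizing rate of stochastic linear systems with multiplicative noise}, arXiv:2512.06349.

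\bibitem{JJSY} J.~Jian, S.~Jin, Q.~Song, and J.~Yong, \emph{Long-time behaviors of stochastic linear-quadratic optimal control problems}, arXiv:2409.11633.

\bibitem{LS} E.~Lehrer and S.~Sorin, \emph{A uniform Tauberian theorem in dynamic programming}, Math. Oper. Res., 17 (1992), 303--307.

\bibitem{LP} Y.~Lim and M.~P\'alfia, \emph{Existence, uniqueness and an ODE approach to the $L^1$ Karcher mean}, Adv. Math., 376 (2021).

\bibitem{PZ} A.~Porretta and E.~Zuazua, \emph{Long time versus steady state optimal control}, SIAM J. Control Optim., 51 (2013), 4242--4273.

\bibitem{SWY} J.~Sun, H.~Wang, and J.~Yong, \emph{Turnpike properties for stochastic linear-quadratic optimal control problems}, arXiv:2202.12699.

\bibitem{SY} J.~Sun and J.~Yong, \emph{Turnpike properties for mean-field linear-quadratic optimal control problems}, arXiv:2209.11466.

\bibitem{SYuan} J.~Sun and L.~Yuan, \emph{Partial exponential turnpike phenomenon in linear--convex optimal control}, arXiv:2602.07476.

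\bibitem{SYZ} J.~Sun, L.~Yuan, and X.~Zuo, \emph{Maximal stabilizable subspace of stochastic linear systems}, arXiv:2612.42254.

\bibitem{Trelat} E.~Tr\'elat, \emph{Linear turnpike theorem}, arXiv:2010.13605.

\bibitem{TZ} E.~Tr\'elat and E.~Zuazua, \emph{Turnpike in optimal control and beyond: a survey}, arXiv:2503.20342.

\bibitem{Volkmann} P.~Volkmann, \emph{Gew\"ohnliche Differentialungleichungen mit quasimonoton wachsenden Funktionen in topologischen Vektorr\"aumen}, Math. Z., 127 (1972), 157--164.

\bibitem{Wilkie} A.~J.~Wilkie, \emph{Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function}, J. Amer. Math. Soc., 9 (1996), 1051--1094.

\bibitem{YZ} J.~Yong and X.~Y.~Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}, Springer, 1999.

\end{thebibliography}

\end{document}
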